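# Minimax Rates of $k$-means Clustering for Data Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard $k$-means method for incomplete data is known to recover the true cluster centers only under a separation condition that is imposed on every coordinate and becomes exponentially stronger with the dimension. In this paper, we determine how accurately the true centers can be estimated by any method, for an arbitrary distribution on the unit ball of a high-dimensional space. If each entry is observed independently with a fixed probability $q<1$, the minimax excess risk is of order
$$k\left(\frac{\log(1/q)}{\log n}\right)^2 .$$
If every $m$ features are sometimes observed together, but never more than $m$, it is of order $k/m^2$ for all large $n$. These rates are sharp up to constants independent of $k$, for $k$ up to order $\log n/\log(1/q)$ and $m$, respectively. Under a quadratic growth condition, they are also the minimax rates for the squared error of the centers. One estimator attains both rates in every dimension. It needs no separation and no complete rows, and it converges polynomially fast when the clusters are separated in Euclidean distance.

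## 1 Introduction

The $k$-means method summarizes a distribution by $k$ centers that minimize the expected squared distance from a data point to the nearest center. For fully observed bounded data, its excess risk decreases at the rate $n^{-1/2}$ in every dimension (Biau et al., 2008). When entries are missing, the usual remedy is to compute distances on the observed coordinates only, which gives the $k$-POD objective (Chi et al., 2016).

This remedy changes the target. Terada and Guan (2025) showed that its limit can differ from the true centers even when the data are Missing Completely at Random (MCAR). Guan (2026) studied the rate of convergence to this limit and asked when the true centers can be recovered. With $p$ features, each observed with probability $q$, the sufficient condition given there requires the centers to differ in every coordinate by order $\sqrt{k/q^p}$ times the cluster radius. One noise feature violates it. Discarding incomplete rows does not help in high dimensions, because only $nq^p$ rows are complete on average.

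Related results concern other models. Even (2026) obtained thresholds for recovering the labels of a Gaussian mixture with missing entries, and Loustau (2013) studied $k$-means under additive noise with smooth densities. Polyanskiy et al. (2017) estimated the probabilities of binary strings from erased samples. Bullins et al. (2016) showed that observing few attributes per example limits the attainable precision in supervised learning. To our knowledge, the minimax rate for the true $k$-means centers under MCAR has not been determined.

The difficulty is that incomplete data reveal only low-order interactions between features, whereas the loss has kinks that involve all features at once. A classical remedy is polynomial approximation (Lepski et al., 1999; Cai and Low, 2011). Uniform approximation of degree $m$, however, has error of order $1/m$ already for two centers. We obtain $k/m^2$ by showing that optimal centers leave little mass near the kinks, and by spending the degree adaptively on the centers that remain in competition.

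The paper makes three contributions.

- We prove that the moments of degree at most $m$ determine the $k$-means solution up to excess risk $O(k/m^2)$, in every dimension.
- We construct an estimator with a dimension-free risk bound under an arbitrary MCAR mechanism.
- We prove matching lower bounds, for both the excess risk and the centers, including the linear dependence on $k$.

## 2 Notations and preliminaries

### 2.1 Notations

Let $\mathbb B$ be the closed unit ball of $\mathbb R^p$, and let $k\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\circ$ for the entrywise product, and $\partial_e$ for the derivative along $e$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

The rows $X_1,\dots,X_n$ are independent copies of $X\sim\mathbb P$. The masks $r_1,\dots,r_n\in\{0,1\}^p$ are independent with common law $\mathbb Q$. We observe $(X_i\circ r_i,r_i)$ for $i=1,\dots,n$.

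### 2.2 Estimating the true centers from missing data

**Assumption 1.** $\mathbb P$ is supported on $\mathbb B$.

**Assumption 2 (MCAR).** The masks are independent of the rows.

The entries of a mask may be dependent. Our upper bound involves $\mathbb Q$ only through
$$q_m=\min_{|S|\le m}\Pr(r_{1j}=1\text{ for all }j\in S).$$

For $M=(\mu_1,\dots,\mu_k)\in\mathbb B^k$, the complete-data loss is $L^{**}(M)=\mathbb E\min_l\|X-\mu_l\|^2$. As in Guan (2026), a minimizer $M^{**}$ gives the *true cluster centers*. We measure errors by
$$\mathcal E(M)=L^{**}(M)-L^{**}(M^{**}),\qquad D(M,M')^2=\min_{\tau}\frac1k\sum_{l=1}^k\|\mu_l-\mu'_{\tau(l)}\|^2,$$
where $\tau$ ranges over permutations. The next condition is used only for statements about $D$.

**Assumption 3.** $\mathcal E(M)\ge\kappa D(M,M^{**})^2$ for all $M\in\mathbb B^k$.

We fix $\kappa=10^{-4}$. For a given $\mathbb Q$, define the minimax risks
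$$\mathcal R_n=\inf_{\widehat M}\sup_{\mathbb P}\mathbb E\,\mathcal E(\widehat M),\qquad \mathcal R_n^{\rm cen}=\inf_{\widehat M}\sup_{\mathbb P}\mathbb E\,D(\widehat M,M^{**})^2 .$$
The first supremum is under Assumption 1, and the second is under Assumptions 1 and 3. Estimators take values in $\mathbb B^k$, since projecting centers onto $\mathbb B$ increases neither error. By definition, $\kappa\mathcal R_n^{\rm cen}\le\mathcal R_n$.

### 2.3 The estimator

Put $\psi_M(x)=\min_l\{\|\mu_l\|^2-2\langle x,\mu_l\rangle\}$, so that $L^{**}(M)=\mathbb E\|X\|^2+\mathbb E\psi_M(X)$. Let $\mathcal F_m$ be the compact set of pairs $(M,f)$ such that

- $M\in\mathbb B^k$, and $f$ is a polynomial of degree at most $m$;
- $f(x)$ depends only on the projection of $x$ onto some subspace of dimension at most $k$;
- $\psi_M\le f\le6$ on $\mathbb B$.

Estimate the mean of each monomial by averaging it over the rows in which all its variables are observed. Use zero if there is no such row. By linearity, this gives an estimate $\widehat{\mathbb E}f$ of $\mathbb Ef(X)$. We choose, measurably,
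$$(\widehat M_n,\widehat f_n)\in\operatorname*{arg\,min}_{(M,f)\in\mathcal F_m}\widehat{\mathbb E}f .$$
The degree $m$ is the only tuning parameter.

## 3 Main results

### 3.1 Polynomial approximation at the true centers

We begin by showing that $\mathcal F_m$ contains an accurate majorant of $\psi_{M^{**}}$. In this subsection, $\mu_a$ ranges over the distinct centers of $M^{**}$. Define
$$v_{ab}=\|\mu_a-\mu_b\|,\qquad \Delta_a(x)=\|x-\mu_a\|^2-\min_l\|x-\mu_l\|^2 .$$
For $z>0$, the following sum over ordered pairs is a weighted count of the near ties at $x$:
$$W(x,z)=\sum_{(a,b):\,v_{ab}\ge32z}z\,v_{ab}\,\mathbf 1\{\max(\Delta_a(x),\Delta_b(x))\le zv_{ab}\}.$$

**Lemma 3.1.** Under Assumption 1, $\mathbb EW(X,z)\le128kz^2$ for every $z>0$.

Bounds on the mass near cluster boundaries are usually imposed as margin conditions (Levrard, 2015). This one follows from optimality alone, by the reassign-and-recenter argument behind Hartigan's method (Telgarsky and Vattani, 2010). It counts all nearly tied pairs, including those that do not contain the nearest center.

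**Lemma 3.2.** Under Assumption 1, for every $T>0$ there are smooth functions $\pi_a:\mathbb R^p\to[0,1]$ with $\sum_a\pi_a=1$, depending only on the projection onto the span of the centers, such that
$$\sum_a|\partial_e^j\pi_a(x)|\le T^j\quad(x\in\mathbb R^p,\ \|e\|\le1,\ j\ge0),\qquad \mathbb E\sum_a\pi_a(X)\Delta_a(X)\le\frac{Ck}{T^2}.$$

Here $\pi_a(x)$ is the probability that a randomized rule assigns $x$ to center $a$. The rule sees only noisy copies of $x$. At smoothness $T$, one copy compares $g$ centers with precision $\sqrt g/T$. Using a single copy for all $k$ centers loses a factor $k$ in the analysis, so the rule discards centers in rounds and compares the survivors more precisely.

The noise has a kernel of the type used by Newman and Shapiro (1964), and a similar $\sqrt g$ scaling occurs in quantum estimation (Huggins et al., 2022). The rounds are inspired by median elimination (Even-Dar et al., 2006). The rule for choosing which centers to discard is specific to our problem, and it is what avoids logarithmic factors.

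**Theorem 3.1.** Under Assumption 1, for every $m\ge1$ there is a polynomial $f$ with $(M^{**},f)\in\mathcal F_m$ and
$$\mathbb E[f(X)-\psi_{M^{**}}(X)]\le Ck/m^2 .$$

**Corollary 3.1.** If two distributions on $\mathbb B$ have the same moments of degree at most $m$, then any optimal centers for one have excess risk at most $Ck/m^2$ under the other.

Thus ordinary $k$-means is accurate to order $k/m^2$ on any imputed distribution on $\mathbb B$ that reproduces these moments.

### 3.2 Finite-sample analysis

We next control the error from estimating the moments.

**Lemma 3.3.** Under Assumptions 1–2, if $m\ge k$ and $q_m>0$, then
$$\mathbb E\sup_{(M,f)\in\mathcal F_m}\big|\widehat{\mathbb E}f-\mathbb Ef(X)\big|\le\frac{C\,13^m}{\sqrt{nq_m}} .$$

**Theorem 3.2.** Under the same conditions, for every dimension $p$,
$$\mathbb E\,\mathcal E(\widehat M_n)\le\frac{Ck}{m^2}+\frac{C\,13^m}{\sqrt{nq_m}} .$$

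The same estimator benefits from separation without being told about it.

**Corollary 3.2.** Suppose in addition that, almost surely, $X$ is at distance at least $\rho>0$ from the bisector between its nearest true center and each other true center. Then the first term in Theorem 3.2 can be replaced by $Ck\exp(-c\rho m/k)$.

### 3.3 Can any estimator do better?

We finally construct two distributions that have different true centers but look the same once a small part of each block of features is hidden.

**Lemma 3.4.** Let $K\ge4$ and $h\ge1$ be integers with $d=2Kh\ge k$, and let $p\ge kd$. Divide the first $kd$ features into $k$ blocks of size $d$. There are distributions $\mathbb P_+,\mathbb P_-$ satisfying Assumptions 1 and 3 such that

1. their marginals agree on every set of features that omits more than $4h$ features of each block;
2. their true centers satisfy $D(M_+^{**},M_-^{**})^2\ge c_Kk/d^2$, where $c_K>0$ depends only on $K$.

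The construction places a small mass near each of the $\binom k2$ cluster boundaries and hides the side on which it lies. These masses pull each center in $k-1$ orthogonal directions, which produces the factor $k$. The side is hidden by a dual polynomial, a standard device in the study of approximate degree (Bun and Thaler, 2015; Bogdanov et al., 2016).

**Theorem 3.3.** Suppose that Assumption 2 holds.

**(a)** Let each entry be observed independently with probability $q\in(0,q_0]$, where $q_0<1$, and put $m_n=\log n/\log(1/q)$. There are $c,C$ depending only on $q_0$ such that, whenever $m_n\ge Ck$ and $p\ge Ckm_n$,
$$\frac{ck}{m_n^2}\le\kappa\mathcal R_n^{\rm cen}\le\mathcal R_n\le\frac{Ck}{m_n^2}.$$
The upper bound is attained by $\widehat M_n$ with $m=\lfloor\log n/(2\log(169/q))\rfloor$.

**(b)** Let $m\ge k$ and $p\ge8km$. Suppose that $q_m>0$ and that no mask has more than $m$ observed entries. Then, for all $n\ge200^m/q_m$,
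$$\frac{ck}{m^2}\le\kappa\mathcal R_n^{\rm cen}\le\mathcal R_n\le\frac{Ck}{m^2},$$
with absolute constants $c,C$.

The conditions on $p$ are needed only for the lower bounds. In (a), $m_n$ is the size at which a given set of features is expected to be observed together just once. For $\varepsilon\le c/k$, the sample size needed to guarantee excess risk $\varepsilon$ in all dimensions is therefore $(1/q)^{\Theta(\sqrt{k/\varepsilon})}$.

**Example 3.1.** Fix $k$ and let $q=1/2$. If $p\le\frac12\log_2n$, at least $\sqrt n$ rows are complete on average, and clustering them gives a polynomial rate. Once $p\ge Ck\log n$, the minimax risk is of order $k/(\log n)^2$, however many further features are added.

Now suppose that every point lies within $\beta$ of a true center, and that the true centers are at Euclidean distance at least $2\beta+2\rho$ from each other. Corollary 3.2 gives a rate $n^{-\alpha}$ in every dimension, where $\alpha>0$ depends only on $\rho$ and $k$. The centers may coincide in all coordinates but one. Hence noise features do not prevent recovery of the true centers.

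## 4 Conclusions

We determined the high-dimensional minimax rate for the true $k$-means centers under two basic MCAR designs. In both, the rate is $k/m^2$, where $m$ is the effective number of features observed together. With independent missingness, consistent estimation is possible without separation, but no distribution-free polynomial rate exists.

The matching bounds cover $k\lesssim m$ and, for independent missingness, $q$ bounded away from one. We have not determined the rate outside this range. Our estimator is defined by a global optimization, the constants are large, and we make no claim about its computational or numerical performance. An efficient estimator with the same rate would be of practical interest.

## References

G. Biau, L. Devroye and G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory*, 54, 2008.

A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

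B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 243, 2015.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

J. T. Chi, E. C. Chi and R. G. Baraniuk. $k$-POD: A method for $k$-means clustering of missing data. *The American Statistician*, 70, 2016.

B. Even. Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565, 2026.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

X. Guan. Statistical properties of $k$-means clustering for data missing completely at random. arXiv:2607.01945, 2026.

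W. J. Huggins et al. Nearly optimal quantum algorithm for estimating multiple expectation values. *Physical Review Letters*, 129, 2022.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Annals of Statistics*, 43, 2015.

S. Loustau. Anisotropic oracle inequalities in noisy quantization. arXiv:1305.0630, 2013.

D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.

Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. *AISTATS*, 2010.

Y. Terada and X. Guan. A note on the $k$-means clustering for missing data. *Transactions on Machine Learning Research*, 2025.

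## Appendix A Proofs

### A.1 Proofs of Section 3.1

Deleting repeated centers only decreases $k$, so we assume that the centers are distinct. For $a\ne b$, put $e_{ab}=(\mu_b-\mu_a)/v_{ab}$ and
$$s_{ab}(x)=\Big\langle x-\frac{\mu_a+\mu_b}2,e_{ab}\Big\rangle=\frac{\Delta_a(x)-\Delta_b(x)}{2v_{ab}} .$$
This is the signed distance to the bisector. It is positive when $\mu_b$ is the closer center.

#### A.1.1 Proof of Lemma 3.1

Let $(V_a)$ be a Voronoi partition and $w_a=\mathbb P(V_a)$. The centers are also optimal over $(\mathbb R^p)^k$, so $\int_{V_a}(x-\mu_a)\,d\mathbb P=0$. Fix a pair with $v=v_{ab}\ge32z$, and let $A=\{\max(\Delta_a,\Delta_b)\le zv\}$. On $A$,
$$\langle x-\mu_a,e_{ab}\rangle=v/2+s_{ab}(x)\ge v/2-z/2\ge v/4 .$$

Let $t=\mathbb P(A\setminus V_a)$. Reassign $A\setminus V_a$ to center $a$, and then move this center by $8ze_{ab}$. The loss cannot decrease, so
$$0\le tzv+64z^2(w_a+t)-4tzv\le64z^2w_a-tzv .$$

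Let $t'=\mathbb P(A\cap V_a)$. Starting again from the optimum, reassign $A\cap V_a$ to center $b$ and move center $a$ by $-8ze_{ab}$. Since $\int_{V_a\setminus A}\langle x-\mu_a,e_{ab}\rangle\,d\mathbb P\le-t'v/4$, we get
$$0\le t'zv+64z^2w_a-4t'zv .$$
Hence $zv\,\mathbb P(A)\le128z^2w_a$. Summing over $(a,b)$ proves the lemma. ∎

#### A.1.2 Proof of Lemma 3.2

We first construct the noise.

**Lemma A.1.** For $d\ge1$ and $T>0$, there is a random vector $\xi\in\mathbb R^d$ with a smooth density $\varrho$ such that, for all $\|e\|\le1$ and $j\ge0$,
$$\|\partial_e^j\varrho\|_{L^1}\le T^j,\qquad\mathbb E\langle\xi,e\rangle^4\le Cd^2/T^4 .$$

*Proof.* By scaling, take $T=2$. Let $\chi(t)=(1-\|t\|^2)_+^{d+2}$, let $\hat\chi$ be its unitary Fourier transform, and put $\varrho=\hat\chi^2/\|\chi\|_{L^2}^2$. Since $\chi$ is supported in the unit ball, Plancherel's theorem gives $\|\partial_e^j\hat\chi\|_{L^2}\le\|\chi\|_{L^2}$. The Leibniz rule and Cauchy–Schwarz then give $\|\partial_e^j\varrho\|_{L^1}\le2^j$.

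For a unit vector $e$, rotation invariance and Plancherel's theorem give $\mathbb E\langle\xi,e\rangle^4=\|\partial_1^2\chi\|_{L^2}^2/\|\chi\|_{L^2}^2$. Direct differentiation shows that $|\partial_1^2\chi|\le C(d+d^2t_1^2)(1-\|t\|^2)_+^d$. If $Y$ has density proportional to $(1-\|t\|^2)_+^{2d}$, the ratio is therefore at most
$$\frac{C\,\mathbb E(d+d^2Y_1^2)^2}{\mathbb E(1-\|Y\|^2)^4}.$$
Rotation invariance gives $\mathbb EY_1^4\le3/d^2$, so the numerator is at most $Cd^2$. The variable $\|Y\|^2$ is ${\rm Beta}(d/2,2d+1)$, with mean at most $1/5$. By Jensen's inequality, the denominator is at least $(4/5)^4$. ∎

**Step 1: the rule.** We maintain a set $S$ of centers, initially all of them, and write $g=|S|$. While $g\ge1000$, an *ordinary round* deletes exactly $h=\lfloor g/1000\rfloor$ centers. A *final round* then selects one survivor. The successive sizes are deterministic and decrease geometrically.

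Give each ordinary round the parameters
$$\gamma=\min(g,k/g)^{-1/16}\le1,\qquad\lambda=\gamma^{-4},$$
and set $\gamma=1$ in the final round. In ordinary rounds $\gamma\le g^{-1/16}+(g/k)^{1/16}$. Hence the sum $\Gamma$ of the values of $\gamma$ over all rounds is bounded by an absolute constant. Put $T_0=T/\Gamma$.

In each round, draw fresh noise $\xi$ from Lemma A.1, with parameter $\gamma T_0$, in the span of $\{\mu_a-\mu_b:a,b\in S\}$. Write
$$\sigma=\frac{\sqrt g}{\gamma T_0},\qquad\hat s_{ab}=s_{ab}(x+\xi)=s_{ab}(x)+\langle\xi,e_{ab}\rangle .$$
Then $\mathbb E\langle\xi,e_{ab}\rangle^4\le C\sigma^4$. In an ordinary round, say that $b$ *dominates* $a$ if $\hat s_{ab}>\lambda\sigma$, and proceed as follows.

- **(A)** If at least $h$ centers are each dominated by at least $g/100$ others, delete $h$ of them.
- **(B)** Otherwise, choose a set $S_0\subset S$ of $\lceil g/2\rceil$ centers with the smallest possible diameter $\delta$. Delete the $h$ members of $S_0$ farthest from $x+\xi$.

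The final round selects the survivor nearest to $x+\xi$. All remaining choices are made by a fixed ordering. Let $\pi_a(x)$ be the probability that $a$ is selected.

**Step 2: derivatives.** The outcome of a round depends only on $\Pi x+\xi$, where $\Pi$ projects onto the space carrying $\xi$. Its transition probabilities have the form $\int_A\varrho(y-\Pi x)\,dy$, with the sets $A$ forming a partition. The absolute values of their $j$-th derivatives along $e$ therefore sum to at most $(\gamma T_0)^j$.

Apply the Leibniz rule to the probability of each sequence of outcomes, and sum over the outcomes from the last round to the first. By the multinomial theorem, $\sum_a|\partial_e^j\pi_a|\le(\Gamma T_0)^j=T^j$.

**Step 3: the loss in one round.** Fix $x$ and $S$. Let $o\in S$ minimize $\Delta_a(x)$, and write $\Delta=\Delta_o(x)$. Let $\epsilon\ge0$ be the increase of this minimum during the round. If $\epsilon>0$, then $o$ was deleted.

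We use the following observation. Suppose that at least $N>0$ ordered pairs $(a,b)$ of distinct centers satisfy
$$\epsilon\le zv_{ab},\qquad\max(\Delta_a,\Delta_b)\le\Delta+zv_{ab}.\tag{A.1}$$
Then
$$\epsilon\le\gamma\Delta+\Psi(x,2z/\gamma,N),\qquad\text{where }\ \Psi(x,y,N)=\frac{W(x,y)}N+32y^2 .\tag{A.2}$$
To see this, assume $\epsilon>\gamma\Delta$ and put $y=2z/\gamma$. Every pair in (A.1) then satisfies $\max(\epsilon,\Delta_a,\Delta_b)\le yv_{ab}$. If one of these pairs has $v_{ab}<32y$, then $\epsilon\le32y^2$. Otherwise each contributes at least $\epsilon$ to $W(x,y)$.

Consider an ordinary round. Let $u$ be the smallest number in $\{1,2,4,\dots\}$ such that

- $|\langle\xi,e_{ob}\rangle|\le u\sigma$ for all but at most $g/400$ centers $b\in S\setminus\{o\}$, and
- $|\langle\xi,e_{ab}\rangle|\le u\sigma$ for all but at most $g^2/400$ ordered pairs in $S$.

Markov's inequality, applied to the numbers of exceptions, gives
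$$\Pr(u=t\mid x,S)\le Ct^{-4}.\tag{A.3}$$
Suppose that $o$ is deleted.

*Case (A).* At least $g/100$ centers dominate $o$. After removing the deleted and the exceptional ones, at least $g/200$ surviving centers $b$ satisfy
$$\lambda\sigma<\hat s_{ob}\le s_{ob}(x)+u\sigma .$$
Since $s_{ob}(x)\le0$, it follows that $u>\lambda$. It also follows that $\epsilon\le\Delta_b-\Delta\le2u\sigma v_{ob}$. Thus (A.1) holds with $z=2u\sigma$ and $N=g/200$.

*Case (B).* Every surviving $b\in S_0$ has $\hat s_{ob}\ge0$. At least $0.49g$ of these centers are not exceptional, and they satisfy
$$\epsilon\le\Delta_b-\Delta\le2u\sigma\delta .$$
For each such $b$, fewer than $\lceil g/2\rceil$ centers of $S$ lie at distance less than $\delta/2$ from $\mu_b$, by the minimality of $\delta$. This gives at least $0.245g^2$ ordered pairs $(a,b)$ with such a $b$ and $v_{ab}\ge\delta/2$.

Because (A) did not apply, at most $2(hg+g^2/100)\le0.022g^2$ ordered pairs have $|\hat s_{ab}|>\lambda\sigma$. Removing these and the exceptional pairs leaves at least $g^2/5$ pairs with $|s_{ab}(x)|\le(\lambda+u)\sigma$. For them,
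$$\epsilon\le\Delta_b-\Delta\le4u\sigma v_{ab},\qquad\Delta_a\le\Delta_b+2(\lambda+u)\sigma v_{ab}.$$
Thus (A.1) holds with $z=8u\lambda\sigma$ and $N=g^2/5$.

**Step 4: expectations.** By (A.2), an ordinary round always satisfies
$$\epsilon\le\gamma\Delta+\mathbf 1\{u>\lambda\}\,\Psi\Big(x,\frac{4u\sigma}\gamma,\frac g{200}\Big)+\Psi\Big(x,\frac{16u\lambda\sigma}\gamma,\frac{g^2}5\Big).$$
For a fixed value of $u$, the two $\Psi$ terms depend only on $x$. We may therefore apply (A.3) first and then integrate over $x=X$ using Lemma 3.1. Since $g\le k$, this gives
$$\begin{aligned}\mathbb E\epsilon-\gamma\,\mathbb E\Delta&\le\frac{C\sigma^2}{\gamma^2}\sum_{t=1,2,4,\dots}t^{-2}\Big[\mathbf 1\{t>\lambda\}\frac kg+\lambda^2\Big(\frac k{g^2}+1\Big)\Big]\\&\le\frac{Ck}{\gamma^4T_0^2}\Big[\lambda^{-2}+\lambda^2\Big(\frac1g+\frac gk\Big)\Big]\le\frac{C\gamma^4k}{T_0^2}.\end{aligned}$$
The last step uses $\lambda=\gamma^{-4}$ and $1/g+g/k\le2\gamma^{16}$.

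In the final round, define $u$ with no exceptions allowed. As $g<1000$, (A.3) still holds. If the selected center is $b\ne o$, then $\hat s_{ob}\ge0$, so the pair $(o,b)$ satisfies (A.1) with $z=2u\sigma$. Using (A.2) with $N=1$ gives $\mathbb E\epsilon\le\mathbb E\Delta+Ck/T_0^2$.

Each round thus changes $\mathbb E\Delta$ to at most $(1+\gamma)\mathbb E\Delta+C\gamma k/T_0^2$. Initially $\Delta=0$, so the final expectation is at most $Ce^\Gamma\Gamma k/T_0^2\le Ck/T^2$. ∎

#### A.1.3 Proof of Theorem 3.1

Apply Lemma 3.2 with $T=m/6$. Let $\tilde\pi_a$ be the Taylor polynomial of $\pi_a$ at zero of degree $m-1$. The integral form of the remainder gives, on $\mathbb B$,
$$\sum_a|\pi_a-\tilde\pi_a|\le T^m/m!\le(e/6)^m\le2^{-m}.$$
The affine functions $\ell_a(x)=\|\mu_a\|^2-2\langle x,\mu_a\rangle$ are bounded by $3$ in absolute value on $\mathbb B$, and $\ell_a=\psi_{M^{**}}+\Delta_a$. Put $f=\sum_a\tilde\pi_a\ell_a+3\cdot2^{-m}$. On $\mathbb B$,
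$$\psi_{M^{**}}\le\sum_a\pi_a\ell_a\le f\le\sum_a\pi_a\ell_a+6\cdot2^{-m}\le6 .$$
Hence $(M^{**},f)\in\mathcal F_m$, and $\mathbb E[f-\psi_{M^{**}}]\le Ck/m^2+6\cdot2^{-m}\le Ck/m^2$. ∎

#### A.1.4 Proof of Corollary 3.1

Let $L_1,L_2$ be the two losses, with minimizers $M_1,M_2$. For $m=1$ the claim is trivial. For $m\ge2$, the polynomial $\|x\|^2+f(x)$ from Theorem 3.1 has the same mean under both laws. Therefore $L_2(M_1)\le L_1(M_1)+Ck/m^2$. By symmetry, $L_1(M_1)\le L_1(M_2)\le L_2(M_2)+Ck/m^2$. ∎

### A.2 Proofs of Section 3.2

#### A.2.1 Proof of Lemma 3.3

Let $(M,f)\in\mathcal F_m$, so that $|f|\le6$ on $\mathbb B$. Write $f(x)=\sum_{j=0}^m\langle A_j,x^{\otimes j}\rangle$, where the $A_j$ are symmetric tensors on a subspace of dimension $k'$, with $1\le k'\le k$.

Let $Z=U+iV$ be uniform on the complex unit sphere of this subspace. The polynomial $t\mapsto f((U+tV)/2)$ is bounded by $6$ on $[-1,1]$. Bernstein's growth inequality bounds its value at $t=i$ by $6(1+\sqrt2)^m\le6\cdot3^m$. The monomials $Z^\alpha$ are orthogonal, with $\mathbb E|Z^\alpha|^2=(k'-1)!\,\alpha!/(k'-1+|\alpha|)!$. Hence
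$$\sum_{j=0}^m4^{-j}\binom{k'+j-1}j^{-1}\|A_j\|^2=\mathbb E|f(Z/2)|^2\le36\cdot9^m .$$
The binomial coefficients are at most $2^{k+m}\le4^m$, so $\sum_j\|A_j\|^2\le36\cdot144^m$.

Let $\Theta_j=\mathbb EX^{\otimes j}$, and let $\widehat\Theta_j$ be its entrywise estimate from Section 2.3. Consider an entry $X_{i_1}\cdots X_{i_j}$ that is observed in $N$ rows. By Assumption 2, its mean squared error given the masks is at most $2\,\mathbb E(X_{i_1}\cdots X_{i_j})^2/(N+1)$, including when $N=0$. The count $N$ is binomial with success probability at least $q_m$, so $\mathbb E(N+1)^{-1}\le1/(nq_m)$. Summing over the entries gives
$$\mathbb E\|\widehat\Theta_j-\Theta_j\|^2\le\frac{2\,\mathbb E\|X\|^{2j}}{nq_m}\le\frac2{nq_m}.$$
By Cauchy–Schwarz, the expected supremum is at most $6\cdot12^m\sqrt{2m/(nq_m)}\le C\,13^m/\sqrt{nq_m}$. ∎

#### A.2.2 Proof of Theorem 3.2

Let $\eta$ be the supremum in Lemma 3.3. For any $(M^{**},f)\in\mathcal F_m$,
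$$\int\psi_{\widehat M_n}d\mathbb P\le\int\widehat f_n\,d\mathbb P\le\widehat{\mathbb E}\widehat f_n+\eta\le\widehat{\mathbb E}f+\eta\le\int f\,d\mathbb P+2\eta .$$
Thus
$$\mathcal E(\widehat M_n)\le\mathbb E[f(X)-\psi_{M^{**}}(X)]+2\eta .\tag{A.4}$$
Theorem 3.1 and Lemma 3.3 finish the proof. ∎

#### A.2.3 Proof of Corollary 3.2

There is a polynomial $H:[-2,2]\to[0,1]$ of degree at most $(m-1)/k$ such that $|H(s)-\mathbf 1\{s>0\}|\le Ce^{-c\rho m/k}$ for $|s|\ge\rho$. Indeed, Jackson's theorem gives error $1/4$ with degree $O(1/\rho)$, and composing with the majority probability of $t$ independent coins reduces the error to $e^{-ct}$.

Scan the centers in order, replacing the current center $a$ by the next center $b$ with probability $H(s_{ab}(x))$. The selection probabilities $\pi_a$ are polynomials of degree at most $m-1$. For almost every $x$, the nearest center wins all its comparisons except with probability $Cke^{-c\rho m/k}$. Apply (A.4) to $f=\sum_a\pi_a\ell_a$. ∎

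### A.3 Proofs of Section 3.3

#### A.3.1 Proof of Lemma 3.4

**Lemma A.2.** Let $d=2Kh$ with $K\ge4$. There are exchangeable laws $\nu_\pm$ on $\{-1,1\}^d$ whose marginals agree on every set of fewer than $d-4h$ coordinates, and such that $J=\frac12\sum_iy_i$ satisfies
$$|\nu_+(J\ge1)-\nu_-(J\ge1)|\ge1/K,\qquad\mathbb E_{\nu_\pm}J^2\le K^2d .$$

*Proof.* Put $N=Kh$. For integers $|j|\le N$, define
$$\omega(j)=(-1)^j\,\frac{\binom{2N}{N+j}}{\binom{2N}N}\,\prod_{i=1}^h\Big(1-\frac{j^2}{K^2i^2}\Big)^2 .$$
The $d$-th finite difference annihilates polynomials of degree less than $d$. Therefore $\sum_j\omega(j)P(j)=0$ whenever $\deg P<d-4h$.

The ratio of binomial coefficients equals $\prod_{t>N}(1-j^2/t^2)$. Keeping only the factors $t=Ki$ and $t=Ki-1$ for $i>h$, we obtain
$$|\omega(j)|\le\prod_{i\ge1}\Big(1-\frac{j^2}{K^2i^2}\Big)^2=\Big(\frac{\sin(\pi j/K)}{\pi j/K}\Big)^2 .$$
By Parseval's identity, the right side sums to $K$ over all integers. Since $\omega(0)=1$ and $\sum_j\omega(j)=0$, the positive and negative parts $\omega_\pm$ have a common mass $Z\in[1,K/2]$. Since $\omega$ is even, $\sum_{j\ge1}\omega(j)=-1/2$.

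Under $\nu_\pm$, draw $J$ from $\omega_\pm/Z$ and then draw $y$ uniformly given $J$. The probability of a pattern on $t$ coordinates, given $J=j$, is a polynomial in $j$ of degree at most $t$. This proves that the marginals agree. The two probabilities of $J\ge1$ differ by $1/(2Z)\ge1/K$. Finally, $j^2|\omega(j)|\le K^2$ gives the moment bound. ∎

In the rest of this proof, $C_K$ depends only on $K$. We set $\beta=b_K/d$, where $b_K>0$ is sufficiently small. In particular, $k\beta\le b_K$.

**Step 1: the distributions.** Let $e_l$ equal $d^{-1/2}$ on block $l$ and zero elsewhere. These vectors are orthonormal. We call them *anchors* and give each of them mass one. For each pair $l<l'$, add mass $\beta$ distributed as
$$x=e_l+e_{l'}+\zeta,\qquad\zeta=\frac{y-d^{-1}\mathbf 1}{20\sqrt d}\ \text{ placed in block }l,\qquad y\sim\nu_\pm .$$
We call these points *mixed*. The total mass is at most $2k$ and is the same for both signs. We obtain $\mathbb P_\pm$ by normalizing the mass and scaling the points by $1/2$. Assumption 1 holds because $\|\zeta\|\le1/10$, and claim 1 follows from Lemma A.2.

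Until the end of Step 4, we fix a sign and work with the unnormalized, unscaled measure. Denote its loss by $R$. For a mixed point, put $\theta=\langle\zeta,e_l\rangle=(2J-1)/(20d)$. Then
$$|\theta|\ge\frac1{20d},\qquad\mathbb E[\zeta\mid J]=\theta e_l,\qquad\|\mathbb E\zeta\zeta^{T}\|_{\rm op}\le\frac{C_K}d .\tag{A.5}$$
For the last bound, exchangeability shows that the eigenvalue along $e_l$ is $\mathbb E\theta^2\le C_K/d$, and that the other eigenvalues are at most $\mathbb E\|\zeta\|^2/(d-1)$.

**Step 2: the candidate centers.** The *natural assignment* sends $e_l$ to cluster $l$. It sends a mixed point of the pair $l<l'$ to $l$ if $\theta>0$, and to $l'$ otherwise. Let $w_l\in[1,1+k\beta]$ be the mass of cluster $l$, and let $\mu_l^*=e_l+\delta_l$ be its mean.

By (A.5), $\delta_l$ lies in the span of the anchors. Its coordinate along $e_b$ is at most $\beta$ in absolute value for $b\ne l$, and its coordinate along $e_l$ is at most $k\beta\,\mathbb E|\theta|$. Since $k\le d$, we get $\|\delta_l\|^2\le C_Kk\beta^2$.

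For a mixed point of the pair $\{a,b\}$, we have $x-e_a=e_b+\zeta$. Hence, for small $b_K$,
$$\big|\,\|x-\mu_a^*\|^2-\|x-e_a\|^2\big|\le2\beta+2|\theta|\,\|\delta_a\|+\|\delta_a\|^2\le|\theta|/2 .$$
The squared distances from $x$ to its two anchors differ by $2|\theta|$. Thus, of $\mu_a^*$ and $\mu_b^*$, the natural center is closer in squared distance by at least $1/(20d)$.

**Step 3: growth near the anchors.** Suppose that $\|\mu_l-e_l\|\le1/10$ for all $l$, which includes $M^*=(\mu_l^*)$. Each anchor is nearest to its own center. Each mixed point is within $1.2$ of the two centers of its pair, and at distance at least $\sqrt3-0.2$ from the others. In particular, the natural assignment is optimal at $M^*$.

Write $\eta_l=\mu_l-\mu_l^*$. At $M$, the natural assignment costs $R(M^*)+\sum_lw_l\|\eta_l\|^2$. Consider a mixed point with natural center $a$ and other center $b$, and put $U_l=\langle x-\mu_l^*,\eta_l\rangle$. Switching it to $b$ saves at most
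$$2|U_a|+2|U_b|-\frac1{20d}+\|\eta_a\|^2\le40d\,(U_a^2+U_b^2)+\|\eta_a\|^2 .$$
For fixed $a$, summing over the pairs that contain $a$ and using (A.5) gives
$$\sum_{b\ne a}\mathbb E\langle e_b+\zeta-\delta_a,\eta_a\rangle^2\le3\Big(1+\frac{C_Kk}d+k\|\delta_a\|^2\Big)\|\eta_a\|^2\le C_K\|\eta_a\|^2 .$$
The total saving is therefore at most $C_K\beta d\sum_l\|\eta_l\|^2$. For small $b_K$, we conclude that
$$R(M)-R(M^*)\ge\tfrac12\sum_l\|\mu_l-\mu_l^*\|^2 .\tag{A.6}$$

**Step 4: global growth.** Let $M$ be any $k$ centers in the ball of radius $2$. If $e_l$ has a center within $1/10$, label its nearest center $\mu_l$. Call the remaining centers *stray*, and give them the remaining labels. Let $M'$ be obtained by replacing each stray $\mu_l$ by $e_l$. This saves at least $1/100$ at each of those anchors and changes nothing at the others.

A mixed point costs at most $1.44$ under $M'$. Its cost can have increased only if some stray center is within $1.2$ of it, and hence within $1.3$ of $e_a+e_b$. For seven disjoint pairs, the mean squared distance from any point to the vectors $e_a+e_b$ is at least $12/7>1.3^2$. So the pairs affected by one stray center contain no matching of size seven, and there are at most $12k$ of them. The increase per stray center is at most $18k\beta\le1/200$.

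If there are $t$ stray centers, then $R(M)\ge R(M')+t/200$. Each of them has $\|\mu_l-\mu_l^*\|^2\le16$. Applying (A.6) to $M'$ gives
$$R(M)-R(M^*)\ge\frac1{3200}\sum_l\|\mu_l-\mu_l^*\|^2 .$$
After scaling and normalizing, $M^*/2$ is the true set of centers, and Assumption 3 holds with constant $1/6400\ge\kappa$.

**Step 5: separation.** For $l<l'$, we have $\langle\mu_l^*,e_{l'}\rangle=\beta\,\nu_\pm(J\ge1)/w_l$. Its values for the two signs differ by at least $\beta(1/K-k\beta)\ge\beta/(2K)$. Both sets of centers are within $1/10$ of the anchors, so the identity is their optimal matching. After scaling by $1/2$,
$$D(M_+^{**},M_-^{**})^2\ge\frac1{4k}\binom k2\frac{\beta^2}{4K^2}\ge\frac{c_Kk}{d^2}.\qquad∎$$

#### A.3.2 Proof of Theorem 3.3

**Upper bounds.** In (a), the stated $m$ is comparable to $m_n$, with constants depending only on $q_0$. In particular, $m\ge k$ when $m_n\ge Ck$. Since $q_m\ge q^m$,
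$$\frac{13^m}{\sqrt{nq_m}}\le\frac{(169/q)^{m/2}}{\sqrt n}\le n^{-1/4}\le\frac C{m_n^2}.$$
In (b), $13^m/\sqrt{nq_m}\le(169/200)^{m/2}\le C/m^2$. Both upper bounds now follow from Theorem 3.2.

**Lower bounds.** Take $\mathbb P_\pm$ from Lemma 3.4. Let $G$ be the event that every mask omits more than $4h$ features of every block. Given masks in $G$, the observed samples have the same law under both distributions. If $\Pr(G)\ge1/2$, the total variation distance between the two experiments is thus at most $1/2$. Le Cam's two-point inequality then gives
$$\mathcal R_n^{\rm cen}\ge\tfrac1{16}D(M_+^{**},M_-^{**})^2\ge\frac{c_Kk}{16d^2}.\tag{A.7}$$

In (b), choose $K=4$ and $h=m$. Then $d=8m$ and $\Pr(G)=1$, so (A.7) proves the claim.

In (a), choose $K\ge4$, depending only on $q_0$, such that $(eK/2)^{2/K}\le q_0^{-1/4}$. The probability that a given mask omits at most $4h$ features of a given block is at most
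$$\binom d{4h}q^{d-4h}\le(eK/2)^{2d/K}q^{d/2}\le q^{d/4}.$$
Let $d$ be the smallest multiple of $2K$ that is at least $12m_n$. If the constant in the hypotheses is large enough, then $k\le\min(d,n)$ and $kd\le p$. Moreover,
$$\Pr(G^c)\le nk\,q^{3m_n}=k/n^2\le1/2 .$$
Since $d\le Cm_n$, (A.7) gives $\mathcal R_n^{\rm cen}\ge ck/m_n^2$. ∎
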